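# Safe Policy Improvement with Joint Counts in Factored Environments with a Hidden Common Cause

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe policy improvement in factored environments trusts a state-action pair once each of its transition components has been observed often enough. This rule needs the factors to evolve independently given the state and action. We study how far that assumption can be relaxed. The factors share a hidden mode that takes at most $r$ values and is redrawn independently at every step, while the dependency structure, the rewards and $r$ are known. We show that counting groups of $2r-1$ components suffices, and that groups of $2r-2$ do not, even with unlimited data. Our main tool is an inequality that bounds the distance between two mixtures of product distributions by distances between their marginals, with a constant $2^{O(r^2)}$ that does not depend on the number of factors. It yields a safe algorithm that competes with every policy whose groups appear in the logs with expected frequency at least $1/C$. For fixed $r$, accuracy and discount, the batch size is linear in the number of parameters and quadratic in $C$, up to logarithms. For $r\ge3$, the exponent of $C$ in such a bound cannot be below $2-5/(2r-1)$. The results concern samples, not computation.

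## Introduction

Safe Policy Improvement (SPI) uses the logs of a running *behavior policy* to compute a replacement that, with high probability, performs no worse. When states are described by many features, almost no state appears in the logs twice, so a useful algorithm has to generalize.

Simão and Spaan (2019) obtain this generalization from a factored model. They consider a state-action pair *known* when each of its transition components has a large count, even if those counts were collected in different states. As a result, the data requirement follows the number of parameters, and deterministic behavior policies can be improved.

Both benefits rely on conditional independence between the factors. A common cause is enough to break it. If the machines in a network share a power supply whose surges are not logged, each machine still depends only on its neighbors, but the failures are correlated.

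We ask whether a counting rule can survive such a cause. Suppose there are $n$ factors and the cause takes $r$ values. Earlier work on mixture models suggests counting groups of $2r-1$ components (Rabani, Schulman, and Swamy 2014; Kwon et al. 2023). However, estimating each group and adding up the errors leads to a threshold of order $n^{4r-2}$, which gives up the main advantage of the factored model.

Our main contribution is a *covering inequality* for mixtures of product distributions whose constant does not depend on $n$ (Theorem 1). Assuming that the structure, the rewards and $r$ are known, and that the cause is redrawn independently at each step, we obtain the following results. Orders of growth are for fixed $r$, accuracy and discount, and ignore logarithms.

- **Sample complexity.** Let $d$ be the number of parameters. A safe algorithm competes with every policy whose groups of $2r-1$ components have logging frequency at least $1/C$, using order $C^2d$ transitions (Theorem 2).
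- **Group size.** Groups of $2r-2$ components are insufficient for every algorithm and batch size (Theorem 3).
- **Limits.** For $r\ge3$, a bound of the form $C^\alpha d$ needs $\alpha\ge2-5/(2r-1)$. For $r\ge 3$ and $d=O(n)$, the worst-case count threshold lies between $n^{2r-5}$ and $n^{2r}$ (Proposition 1 and Theorem 4).

## Background

This section recalls factored models and then adds the hidden cause.

### Factored MDPs

A Markov Decision Process (MDP) $M$ has finite sets of states $S$ and actions $A$, a transition function $T$, a known reward $R(s,a)\in[0,1]$, a discount $\gamma\in(0,1)$ and an initial state $s_0$. The expected discounted return $V(\pi,M)$ of a policy is at most $V_{\max}=1/(1-\gamma)$.

A state assigns values to factors $X_1,\dots,X_n$. Following Strehl (2007), a known dependency function $D(s,a,X_i)$ returns an identifier that summarizes what $X_i$ depends on. A pair $(X_i,j)$ with $j=D(s,a,X_i)$ for some $(s,a)$ is a *component*, and $\mathcal Q$ is the set of components.

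### A Hidden Common Cause

An environment has *$r$ modes* if

$$T(s'\mid s,a)=\sum_{u=1}^r\lambda_u\prod_{i=1}^nP_u\big(s_i'\mid X_i,D(s,a,X_i)\big).\tag{1}$$

At every step a mode $u$ is drawn from $\lambda$, independently of the past, the state and the action. The mode is never observed. Both $\lambda$ and the tables $P_u$ are unknown, and $r=1$ is the usual factored MDP. We do not assume that the modes are separated or that they can be identified. The number of parameters is

$$d=r\Big(1+\sum_{(X_i,j)\in\mathcal Q}|Dom(X_i)|\Big).$$

## Safe Policy Improvement

This section states the criterion and defines the counts that the algorithm uses.

### Optimization Criterion

The batch $\mathcal D$ contains $|\mathcal D|$ independent trajectories of length $h$, generated from $s_0$ by the behavior policy $\pi_b$. We list its $N=|\mathcal D|h$ transitions as $(s_t,a_t,s_t')$. An algorithm is *safe* if, in every environment of the form (1), its output $\hat\pi$ satisfies $V(\hat\pi,M)\ge V(\pi_b,M)$ with probability at least $1-\delta$. Our lower bounds also apply to algorithms that are allowed a small loss.

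### Joint Counts

The *overlap* of a pair $(s,a)$ with the $t$-th transition is

$$E_t(s,a)=\{i:D(s_t,a_t,X_i)=D(s,a,X_i)\}.$$

The *joint count of order $k$* is

$$\mathrm{count}_k(s,a)=\min_{F\subseteq[n],\,|F|\le k}\big|\{t:F\subseteq E_t(s,a)\}\big|.$$

Thresholding $\mathrm{count}_1$ is the component-wise rule of Simão and Spaan (2019), with a common threshold and a separate counter for each component.

We call $(s,a)$ *$(k,C)$-covered* if, for every $F$ with $|F|\le k$, the expected number of $t$ with $F\subseteq E_t(s,a)$ is at least $N/C$. Different groups $F$ may be observed in different transitions. A pair can therefore be covered although $\pi_b$ never executes it.

## Safe Policy Improvement with a Hidden Common Cause

We first describe the algorithm and what it gains. We then prove the covering inequality and derive the guarantees from it.

### The Joint-Count Algorithm

For an integer $k\ge0$ let $c_k=2^{21k^2}$. The algorithm takes $k=2r-1$. Given $\epsilon$ and $\delta$, define

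$$\Lambda=60\Big(1+d\log(Nd+1)+\log\frac4\delta\Big),\qquad m=\min\Big\{\frac{c_k\sqrt{N\Lambda}}{\epsilon},\ \frac{c_k^2\,n^k\Lambda}{\epsilon^2}\Big\}.\tag{2}$$

**Algorithm 1** Joint-Count SPI.

*Input:* batch $\mathcal D$, behavior policy $\pi_b$, dependency function $D$, parameters $r,\zeta,\delta$.

1. Compute a maximum likelihood estimate $\hat T$ over the class (1).
2. With $\epsilon=\zeta/(2V_{\max}^2)$, set $K=\{(s,a):\mathrm{count}_{2r-1}(s,a)\ge m\}$.
3. Let $\hat M_K$ follow $\hat T$ until a pair outside $K$ is chosen, and give no reward from that step on. Compute an optimal policy $\pi'$ of $\hat M_K$.
4. Let $\bar V_b$ be the mean discounted return in $\mathcal D$ plus $V_{\max}\big(\gamma^h+\sqrt{\log(4/\delta)/(2|\mathcal D|)}\big)$.
5. Return $\pi'$ if $V(\pi',\hat M_K)-\zeta/4\ge\bar V_b$, and return $\pi_b$ otherwise.

Step 3 treats unknown pairs pessimistically, as in Kidambi et al. (2020). We do not bootstrap them with $\pi_b$, because a known pair that was never executed may lead to states where the value of $\pi_b$ is itself unknown.

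### Benefits of Joint Counts

The first expression in (2) contains no factor $n^k$. This matters whenever single transitions contain many groups at once.

For example, suppose that each identifier depends on the action and on at most $p$ factors. Suppose also that $h\ge2$ and that all entries of the tables and of $\pi_b$ are at least $\eta$. After the first step, any $kp$ factors and the action take prescribed values with probability at least $\eta^{kp+1}$. Every pair is then $(k,C)$-covered with $C=2\eta^{-kp-1}$, which does not depend on $n$. For fixed $r,p,\eta,\gamma,\zeta$ and a sufficiently large constant $h$, Theorem 2 gives a safe and $\zeta$-optimal policy from $\tilde O(n)$ transitions.

### Theoretical Analysis

Let $p_0,\dots,p_k$ be product distributions on $n$ finite coordinates, and let $\alpha_0,\dots,\alpha_k$ be real numbers. For $B\subseteq[n]$ write

$$p_{u,B}=\bigotimes_{i\in B}p_{u,i},\qquad\Delta_B=\sum_{u=0}^k\alpha_up_{u,B},\qquad\Delta=\Delta_{[n]}.$$

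In particular $\Delta_\emptyset=\sum_u\alpha_u$. The norm $\|\cdot\|$ is always $L_1$, and a set in a subscript denotes a marginal. Taking a marginal never increases the norm.

Sets $E_t\subseteq[n]$ with weights $w_t\ge0$ form a *cover of order $k$* if

$$\sum_{t:\,F\subseteq E_t}w_t\ge1\quad\text{for every }F\subseteq[n]\text{ with }|F|\le k,\text{ including }F=\emptyset.$$

Our goal is to prove $\|\Delta\|\le c_k\sum_tw_t\|\Delta_{E_t}\|$ for every such cover.

We repeatedly use an operation that we call *slicing*. Suppose a linear inequality between norms holds for all coefficients $\alpha_u$. It remains true if the $u$-th term on both sides is tensored with a signed measure $\nu_u$ on further coordinates. To see this, apply the inequality with coefficients $\alpha_u\nu_u(y)$ and sum over $y$.

The first lemma depends on the dimension. Bounds of this kind are known (Chen and Moitra 2019; Kwon et al. 2023). We will apply it to only $k+1$ blocks of coordinates.

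**Lemma 1.** *We have $\|\Delta\|\le\sum_{|F|\le k}2^{|F|}\|\Delta_F\|$. Consequently, among any $k+1$ disjoint sets of coordinates there is one, $B$, with $\|\Delta\|\le3^{k+1}\|\Delta_{B^c}\|$.*

*Proof.* We use induction on $k$. For $k=0$ both sides equal $|\alpha_0|$. For $k\ge1$, telescoping $p_u-p_0$ over the coordinates gives

$$\|\Delta\|\le\|\Delta_\emptyset\|+\sum_{i=1}^n\Big\|\sum_{u=1}^k\alpha_u\,p_{u,[i-1]}\otimes(p_{u,i}-p_{0,i})\Big\|.$$

By the induction hypothesis and slicing, the $i$-th term is at most

$$\sum_{F\subseteq[i-1],\,|F|\le k-1}2^{|F|}\,\|\Delta_{F\cup\{i\}}-\Delta_F\otimes p_{0,i}\|.$$

Each norm here is at most $2\|\Delta_{F\cup\{i\}}\|$, which proves the first claim.

For the second claim, enlarge the sets to a partition and treat its $k+1$ blocks as coordinates. Every term of the bound omits a block, and the coefficients sum to at most $3^{k+1}$. □

Next, we replace products by expressions that are additive over coordinates. Let $k\ge1$ and define

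$$L_{u,B}=\sum_{i\in B}(p_{u,i}-p_{0,i})\otimes p_{0,B\setminus\{i\}},\qquad\rho(B)=\max_u\|L_{u,B}\|,\qquad\rho_k=\frac1{8ek\,11^k}.$$

The marginal of $L_{u,B}$ on $B'\subseteq B$ is $L_{u,B'}$, so $\rho$ is monotone. It is subadditive by the triangle inequality. Call $B$ *tame* if $|B|\le1$ or $\rho(B)\le\rho_k$. Tameness does not depend on $\alpha$, passes to subsets, and implies $\rho(B)\le2$.

**Lemma 2.** *Let $B$ be tame and let $B'$ be a uniformly random subset of $B$. Then*

$$\Big\|\sum_u\alpha_uL_{u,B}\Big\|\le2\cdot11^k\,\|\Delta_B\|,\tag{3}$$

$$\Big\|\sum_u\alpha_u(p_{u,B}-p_{0,B})\Big\|\le8\cdot22^k\;\mathbb E\,\Big\|\sum_u\alpha_u\,L_{u,B'}\otimes p_{u,B\setminus B'}\Big\|.\tag{4}$$

*Proof.* If $|B|\le1$, then $L_{u,B}=p_{u,B}-p_{0,B}$ and both claims are immediate. Assume $\rho(B)\le\rho_k$ and write $L_u=L_{u,B}$.

*Step 1: a product on signed measures.* Let $Z_i$ be the space of signed measures of total mass zero on coordinate $i$. The signed measures on that coordinate form the direct sum $\mathbb Rp_{0,i}\oplus Z_i$. Hence every signed measure on the coordinates $B$ has a unique expansion

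$$f=\sum_{F\subseteq B}f^F\otimes p_{0,B\setminus F},\qquad f^F\in\bigotimes_{i\in F}Z_i.$$

Its marginal on a subset keeps exactly the terms with $F$ inside that subset. We say that $f$ has degree $j$ if only terms with $|F|=j$ occur.

Define a product by $(fg)^F=\sum_{G\subseteq F}f^G\otimes g^{F\setminus G}$. It is commutative and associative, and its unit is $p_{0,B}$. Expanding $p_{u,i}=p_{0,i}+(p_{u,i}-p_{0,i})$ shows that $p_{u,B}=\sum_{j\ge0}L_u^j/j!$, which is a finite sum. So the part of $\Delta_B$ of degree $j$ is

$$\Delta^{(j)}=\sum_u\alpha_uL_u^j/j!.$$

Let $B_q$ contain each element of $B$ independently with probability $q$. If $f$ has degree $j$, then term by term

$$\mathbb E\big[L_{u,B_q}\otimes f_{B\setminus B_q}\big]=q(1-q)^j\,L_uf.\tag{5}$$

Taking $q=1/(j+1)$ gives

$$\|L_uf\|\le e(j+1)\rho_k\|f\|.\tag{6}$$

*Step 2: high degrees are small.* Let $\sigma_l$ be the $l$-th elementary symmetric polynomial in $L_1,\dots,L_k$. Since $L_0=0$, every $L_u$ is a root of $z\prod_{v=1}^k(z-L_v)$. For $j>k$ it follows that

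$$L_u^j=\sum_{l=1}^k(-1)^{l+1}\sigma_l\,L_u^{j-l}.$$

Multiply by $\alpha_u/j!$, sum over $u$, and apply (6) $l$ times to each monomial of $\sigma_l$. The factorials cancel and we obtain

$$\|\Delta^{(j)}\|\le\sum_{l=1}^k\binom kl(e\rho_k)^l\,\|\Delta^{(j-l)}\|\qquad(j>k).$$

The coefficients sum to $(1+e\rho_k)^k-1\le2ek\rho_k=1/(4\cdot11^k)$. Put $J=\sum_{j=1}^k\|\Delta^{(j)}\|$. Summing over $j>k$ and rearranging gives

$$\sum_{j>k}\|\Delta^{(j)}\|\le\frac J{2\cdot11^k}.\tag{7}$$

*Step 3: proof of (3).* For $q\in[0,1]$ we have $\sum_jq^j\Delta^{(j)}=\mathbb E[\Delta_{B_q}\otimes p_{0,B\setminus B_q}]$, whose norm is at most $\|\Delta_B\|$. By (7), the polynomial $\sum_{j\le k}q^j\Delta^{(j)}$ has norm at most $\|\Delta_B\|+J/(2\cdot11^k)$ on $[0,1]$.

Interpolate this polynomial at $0,1/k,\dots,1$. The absolute values of all coefficients of all the Lagrange basis polynomials sum to at most

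$$\sum_{j=0}^k\frac{(2k)^k}{j!(k-j)!}=\frac{(4k)^k}{k!}\le11^k.$$

Thus $J\le11^k\|\Delta_B\|+J/2$. Together with $\|\Delta^{(0)}\|\le\|\Delta_B\|$, this gives

$$\|\Delta^{(j)}\|\le2\cdot11^k\|\Delta_B\|\qquad(0\le j\le k).\tag{8}$$

The case $j=1$ is (3).

*Step 4: proof of (4).* By (7), the left side of (4) is at most $2J$. For $1\le j\le k$, identity (5) with $q=1/2$ gives

$$\Delta^{(j)}=\frac{2^j}j\;\mathbb E\sum_u\alpha_u\,L_{u,B'}\otimes\frac{L_{u,B\setminus B'}^{\,j-1}}{(j-1)!}.$$

Apply (8) on $B\setminus B'$, slicing over the coordinates in $B'$. This bounds $\|\Delta^{(j)}\|$ by $2^{j+1}11^k$ times the expectation in (4). Summing over $j$ completes the proof. □

The next lemma removes one of the $k+1$ distributions. For a set $B$ and an index $v$, define

$$\partial_{B,v}=\sum_{u\ne v}\alpha_u\,(L_{u,B}-L_{v,B})\otimes p_{u,B^c}.$$

**Lemma 3.** *There are a tame set $B$ and an index $v$ such that $\|\Delta\|\le\|\Delta_\emptyset\|+300k\,33^k\,\|\partial_{B,v}\|$.*

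*Proof.* Call a set *heavy* if its value of $\rho$ is at least $\rho_k/2$. Make each heavy coordinate a block. Add the remaining coordinates one at a time to a current block, and close that block as soon as it becomes heavy. By subadditivity every block is tame. At most one block is not heavy.

Suppose first that there are at least $k+1$ heavy blocks. By Lemma 1, one of them satisfies $\|\Delta\|\le3^{k+1}\|\Delta_{B^c}\|$. Choose $v$ with $\|L_{v,B}\|\ge\rho_k/2$. Since

$$\partial_{B,0}-\partial_{B,v}=L_{v,B}\otimes\Delta_{B^c},$$

we have $\|\Delta_{B^c}\|\le(4/\rho_k)\max\{\|\partial_{B,0}\|,\|\partial_{B,v}\|\}$. The claim follows from $3^{k+1}\cdot4/\rho_k\le300k\,33^k$.

Otherwise there are at most $k+1$ blocks in total. Telescope $p_u-p_0$ over the blocks. Because marginals do not increase norms,

$$\|\Delta\|\le\|\Delta_\emptyset\|+\sum_{\text{blocks }B}\Big\|\sum_u\alpha_u(p_{u,B}-p_{0,B})\otimes p_{u,B^c}\Big\|.$$

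By (4) and slicing, the term of a block $B$ is at most $8\cdot22^k\max_{B'\subseteq B}\|\partial_{B',0}\|$. Each such $B'$ is tame, and $8(k+1)22^k\le300k\,33^k$. □

**Theorem 1** (Covering inequality). *Let $\Delta$ be a real linear combination of $k+1$ product distributions on any number of finite coordinates. For every cover $(E_t,w_t)$ of order $k$,*

$$\|\Delta\|\le c_k\sum_tw_t\|\Delta_{E_t}\|,\qquad c_k=2^{21k^2}.$$

*Proof.* Let $W=\sum_tw_t\|\Delta_{E_t}\|$. Since $\sum_tw_t\ge1$, we have $\|\Delta_\emptyset\|\le W$. This settles $k=0$. We proceed by induction, with $B$ and $v$ given by Lemma 3.

We use Auerbach's lemma in the following form. On a normed space of dimension at most $k$ there are $k$ linear functionals $\phi_l$ of norm at most one such that $\|z\|\le\sum_l|\phi_l(z)|$ for all $z$. Splitting a finite family of vectors by the sign of each $\phi_l$ also gives

$$\sum_{i\in I}\|z_i\|\le2k\max_{I'\subseteq I}\Big\|\sum_{i\in I'}z_i\Big\|.\tag{9}$$

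The measures $L_{u,B}-L_{v,B}$ span a space of dimension at most $k$. By Hahn–Banach, each Auerbach functional on it is integration against a function bounded by one. Apply the lemma for each value of the coordinates in $B^c$ and sum. We find one function $\phi$ of the coordinates $B$, with $|\phi|\le1$, such that

$$\|\partial_{B,v}\|\le k\,\Big\|\sum_{u\ne v}\alpha_u\,\langle L_{u,B}-L_{v,B},\phi\rangle\,p_{u,B^c}\Big\|=k\,\Big\|\sum_{i\in B}\Gamma^i\Big\|,$$

where

$$\Gamma^i=\sum_{u\ne v}\alpha_u\,\big\langle(p_{u,i}-p_{v,i})\otimes p_{0,B\setminus\{i\}},\phi\big\rangle\,p_{u,B^c}.$$

Each $\Gamma^i$ combines only $k$ product distributions. The sets $E_t\setminus B$ with $i\in E_t$, weighted by $w_t$, form a cover of $B^c$ of order $k-1$. The induction hypothesis gives

$$\|\partial_{B,v}\|\le k\,c_{k-1}\sum_tw_t\sum_{i\in E_t\cap B}\|\Gamma^i_{E_t\setminus B}\|.\tag{10}$$

Fix $E=E_t$. For any $B'\subseteq E\cap B$, the bound $|\phi|\le1$ gives

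$$\Big\|\sum_{i\in B'}\Gamma^i_{E\setminus B}\Big\|\le\Big\|\sum_u\alpha_u(L_{u,B'}-L_{v,B'})\otimes p_{u,E\setminus B}\Big\|\le(2\cdot11^k+2)\,\|\Delta_E\|.$$

The last step uses (3) with slicing for the terms $L_{u,B'}$, and $\|L_{v,B'}\|\le2$ for the rest.

The vectors $\Gamma^i_{E\setminus B}$ lie in a space of dimension at most $k$. By (9), the inner sum in (10) is at most $6k\,11^k\|\Delta_{E_t}\|$. Lemma 3 now yields

$$\|\Delta\|\le\big(1+1800\,k^3\,363^k\,c_{k-1}\big)W\le2^{21k}c_{k-1}W\le c_kW,$$

where we used $k^3\le3^k$. □

We now return to the MDP. Maximum likelihood controls the error at the logged pairs, and Theorem 1 transfers this control to pairs that were never logged.

**Proposition 1.** *Let the environment have $r$ modes, let $k=2r-1$, and let $m$ be given by (2). With probability at least $1-\delta/4$, every pair with $\mathrm{count}_k(s,a)\ge m$ satisfies*

$$\|T(\cdot\mid s,a)-\hat T(\cdot\mid s,a)\|\le\epsilon.$$

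*Proof.* Write $T_t=T(\cdot\mid s_t,a_t)$, and use the same notation for other models. We first show, by the standard bracketing argument (van de Geer 2000), that with probability at least $1-\delta/4$

$$\sum_{t=1}^N\|T_t-\hat T_t\|^2\le\Lambda.\tag{11}$$

Round every parameter of a model up to a multiple of $1/(Nd)$. This produces at most $(Nd+1)^d$ unnormalized models $\bar T$. Each dominates the model it came from, and its rows have mass at most $e^{1/N}$.

Fix one such $\bar T$ and let $b_t=\sum_{s'}\sqrt{\bar T_t(s')T_t(s')}$. Since $b\,e^{1-b}\le1$, the running product of the terms $e^{1-b_t}\sqrt{\bar T_t(s_t')/T_t(s_t')}$ is a nonnegative supermartingale. By Markov's inequality and a union bound, with probability at least $1-\delta/4$ all rounded models satisfy

$$\sum_t(1-b_t)+\frac12\sum_t\log\frac{\bar T_t(s_t')}{T_t(s_t')}\le d\log(Nd+1)+\log\frac4\delta.$$

For the rounding of $\hat T$, the second sum is nonnegative. Let $H_t^2=\sum_{s'}(\sqrt{\bar T_t(s')}-\sqrt{T_t(s')})^2$. Then $H_t^2\le2(1-b_t)+e^{1/N}-1$, so $\sum_tH_t^2\le\Lambda/30$. Moreover, by Cauchy–Schwarz,

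$$\|\hat T_t-T_t\|=2\sum_{s'}(\hat T_t(s')-T_t(s'))_+\le2\|\bar T_t-T_t\|\le2\sqrt{2(1+e)}\,H_t.$$

Since $8(1+e)\le30$, this proves (11).

Now let $m'=\mathrm{count}_k(s,a)\ge m$. The difference $\Delta=T(\cdot\mid s,a)-\hat T(\cdot\mid s,a)$ combines $2r=k+1$ product distributions. By (1), its marginal on $E_t=E_t(s,a)$ equals the marginal of $T_t-\hat T_t$ on that set.

For each $F$ of size $\min\{k,n\}$, select $m'$ indices $t$ with $F\subseteq E_t$. At most $\min\{N,m'n^k\}$ distinct indices are selected. With weight $1/m'$ each, they form a cover of order $k$. Theorem 1, Cauchy–Schwarz and (11) give

$$\|\Delta\|\le\frac{c_k}{m'}\sqrt{\min\{N,m'n^k\}\,\Lambda}\le\epsilon.\qquad□$$

**Theorem 2** (Safe policy improvement of Algorithm 1). *Let the environment have $r$ modes and let $k=2r-1$. Algorithm 1 is safe for every batch size. Suppose in addition that $\gamma^hV_{\max}\le\zeta/4$ and that, for some $C\ge1$,*

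$$|\mathcal D|\ge\Big(8C+\frac{32V_{\max}^2}{\zeta^2}\Big)\log\frac{4(|\mathcal Q|+1)^k}\delta,\qquad N\ge\frac{16\,c_k^2\,C^2\Lambda\,V_{\max}^4}{\zeta^2}.$$

*Then, with probability at least $1-\delta$, the output $\hat\pi$ is no worse than $\pi_b$ and, for every policy $\pi$,*

$$V(\hat\pi,M)\ge V(\pi,M)-\zeta-V_{\max}\,\mathbb E_{\pi,M}[\gamma^\tau].$$

*Here $\tau$ is the first time that $\pi$ chooses a pair that is not $(k,C)$-covered, and $\gamma^\infty=0$.*

*Proof.* Define $M_K$ like $\hat M_K$, but with the true transition function. On the event of Proposition 1, each step changes an expected continuation value by at most $\epsilon V_{\max}/2$. Hence, for every $\pi$,

$$|V(\pi,M_K)-V(\pi,\hat M_K)|\le\epsilon V_{\max}^2/2=\zeta/4.$$

Let $\underline V=V(\pi',\hat M_K)-\zeta/4$. Rewards are nonnegative and $\pi'$ is optimal in $\hat M_K$, so for every $\pi$

$$V(\pi,M_K)-\zeta/2\le\underline V\le V(\pi',M).\tag{12}$$

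By Hoeffding's inequality, with probability at least $1-\delta/2$ the mean return in $\mathcal D$ is within $V_{\max}\sqrt{\log(4/\delta)/(2|\mathcal D|)}$ of its expectation. In that case $\bar V_b\ge V(\pi_b,M)$. The algorithm returns $\pi'$ only if $\underline V\ge\bar V_b$, so it is safe.

Under the additional conditions, the same event gives $\bar V_b\le V(\pi_b,M)+\zeta/2$. Whichever policy is returned, its value is then at least $\underline V-\zeta/2$. By (12), this is at least $V(\pi,M_K)-\zeta$.

It remains to show that $K$ contains the covered pairs. These pairs involve at most $(|\mathcal Q|+1)^k$ groups of components. For each group, the fractions of steps in which it occurs in the different trajectories are independent, lie in $[0,1]$, and have mean at least $1/C$. By a Chernoff bound, the group occurs fewer than $N/(2C)$ times with probability at most $e^{-|\mathcal D|/(8C)}$.

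So with probability at least $1-\delta/4$, every covered pair has joint count at least $N/(2C)\ge c_k\sqrt{N\Lambda}/\epsilon\ge m$. Then $V(\pi,M_K)\ge V(\pi,M)-V_{\max}\mathbb E_{\pi,M}[\gamma^\tau]$. □

## Lower Bounds

This section shows that the group size is optimal and that the exponents of $C$ and $n$ leave little room for improvement. Both constructions use a deterministic behavior policy.

### Setup

Fix integers $\ell>k\ge0$ and a trajectory length $h\ge2$. There are two actions, 0 and 1, and $n=k+\ell$ factors of two kinds:

- Each of $k$ *selectors* has a single identifier and is redrawn uniformly from $[\ell]$ at every step.
- Each of $\ell$ *sensors* takes values in $\{0,1,\bot\}$. The identifier of sensor $i$ is *on* if the action is 1 or some selector equals $i$, and *off* otherwise. A sensor that is off moves to $\bot$. A sensor that is on moves to 1 with a probability $\theta$ that depends only on the mode, and to 0 otherwise.

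All sensors start at $\bot$, and $\pi_b$ always chooses action 0. At each step after the first, any $k$ given sensors are all on with probability at least $\ell^{-k}$. Every pair $(s,1)$ is therefore $(k,2\ell^k)$-covered.

We compare two environments $M^+$ and $M^-$ that differ only in the distribution of $\theta$. Let $f$ be a $\{0,1\}$-valued function of the sensors that vanishes whenever one of them is $\bot$. Write its mean after action 1 in $M^\pm$ as $\kappa\pm g/2$, where $g>0$. Both environments have the reward

$$R(s,a)=\tfrac12\big(f(s)+\gamma\kappa\,\mathbb 1[a=0]\big).$$

An algorithm *succeeds with slack $\zeta$* if it meets both of the following conditions:

- In $M^+$, it returns a $\zeta$-optimal policy with probability at least $2/3$.
- In $M^-$, it returns a policy of value at least $V(\pi_b,M^-)-\zeta$ with probability at least $2/3$.

**Lemma 4.** *Always choosing action 1 is optimal in $M^+$. If an algorithm succeeds with slack $\zeta<\gamma g/8$, then the distributions of the batch in $M^+$ and $M^-$ have total variation distance at least $1/3$.*

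*Proof.* After action 0 some sensor equals $\bot$, so $f=0$. For any policy, including a history-dependent one, it follows that

$$V(\pi,M^\pm)-V(\pi_b,M^\pm)=\pm\frac{\gamma g}4\sum_{t\ge0}\gamma^t\Pr\nolimits_{\pi,M^\pm}(a_t=1).$$

This gives the first claim. Let $x$ be the probability that the returned policy starts with action 1. The policy falls short of the optimum in $M^+$ by at least $(1-x)\gamma g/4$. It falls short of $\pi_b$ in $M^-$ by at least $x\gamma g/4$. The event $x>1/2$ must therefore have probability at least $2/3$ in $M^+$ and at most $1/3$ in $M^-$. □

### Results

The first result uses the classical pair of distributions with matching moments.

**Theorem 3** (Groups of $2r-2$ are insufficient). *For every $r\ge1$ there are environments $M^\pm$ with $r$ modes and $O(r^2)$ factors with the following properties. The optimal policy of $M^+$ uses only $(2r-2,C)$-covered pairs, for a finite $C$ that depends only on $r$. No algorithm succeeds with slack $\zeta<\gamma/10$, whatever the batch size.*

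*Proof.* Take $k=2r-2$, $b=2r-1$ and $\ell=6b^2$. For $0\le j\le b$, give the value $\theta=j/b$ probability $2^{1-b}\binom bj$. Use the even $j$ in $M^+$ and the odd $j$ in $M^-$. Each environment has $r$ modes.

Under $\pi_b$ at most $b-1$ sensors are on. The probability of each outcome is therefore a polynomial in $j$ of degree less than $b$. Every such polynomial $P$ satisfies $\sum_j(-1)^j\binom bjP(j)=0$, so the two batches have the same distribution.

Let $f=1$ when no sensor is $\bot$ and the mean of the sensors is at distance less than $1/(2b)$ from some $j/b$ with $j$ even. After action 1, Hoeffding's inequality shows that this mean deviates from $\theta$ by $1/(2b)$ or more with probability at most $2e^{-3}<0.1$. Thus $g\ge0.8$, and Lemma 4 applies. □

In the second construction the informative outcomes are rare. They accumulate when all sensors are on, but one noisy mode hides them in any small group.

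**Theorem 4** (Large counts are necessary). *Fix $r\ge2$, $k\ge1$ and $\zeta<\gamma\,4^{3-2r}/8$. There is a constant $c>0$, depending only on $r$ and $k$, such that for every $n>2k$ there are environments $M^\pm$ with $n$ factors, $r$ modes and $d=O(n)$ for which:*

1. *the optimal policy of $M^+$ uses only $(k,2n^k)$-covered pairs;*
2. *no algorithm succeeds with slack $\zeta$ if $N\le c\,n^{4r-6}$;*
3. *if $k\le4r-7$ and $N\ge c\,n^{4r-6}/2$, then with probability tending to one as $n\to\infty$, all pairs used by that policy have $\mathrm{count}_k\ge c\,n^{4r-6-k}/8$.*

*Proof.* Take $\ell=n-k$ and $b=2r-3$. Then $d=r(1+k\ell+6\ell)$, and the first claim follows from the setup.

In both environments, one mode has probability $1/2$ and $\theta=1/2$. For $0\le j\le b$, give the value $\theta=1-2^{-j/\ell}$ probability $2^{-b}\binom bj$. Use the even $j$ in $M^+$ and the odd $j$ in $M^-$. Each environment has $r$ modes.

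For any set $G$ of sensors that are on,

$$\Pr\nolimits_{M^+}(\text{all of }G\text{ move to }0)-\Pr\nolimits_{M^-}(\text{all of }G\text{ move to }0)=2^{-b}\big(1-2^{-|G|/\ell}\big)^b.\tag{13}$$

Let $f$ indicate that all sensors equal 0. Taking $|G|=\ell$ gives $g=4^{-b}$.

Under $\pi_b$ at most $k$ sensors are on, and (13) is then at most $(k/\ell)^b$. By inclusion–exclusion, the probabilities of each of the at most $2^k$ sensor outcomes differ by at most $2^k(k/\ell)^b$. The noisy mode gives each outcome probability at least $2^{-k-1}$. Hence the $\chi^2$ divergence of one transition, and so its Kullback–Leibler divergence, is at most $2^{4k+1}(k/\ell)^{2b}$.

By the chain rule, Pinsker's inequality and Lemma 4, success requires

$$N\ge\tfrac19\,2^{-4k}(\ell/k)^{4r-6}.$$

Since $\ell\ge n/2$, the second claim follows.

For the third claim, at least $N/2$ logged steps have independent uniform selectors. A Chernoff bound and a union bound show that all pairs $(s,1)$ have $\mathrm{count}_k\ge N/(4\ell^k)$, except with probability at most $\ell^ke^{-N/(16\ell^k)}$. Under the stated conditions $N/\ell^k$ grows at least linearly in $n$, so this probability tends to zero. □

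Take $r\ge3$ and $k=2r-1$. Theorem 4 shows that joint counts of order $n^{2r-5}$ do not justify treating a pair as known. In the same environments, Proposition 1 shows that $\tilde O(n^{2r})$ is enough.

These environments also have $C=2n^{2r-1}$ and $d=O(n)$. A sufficient batch size of the form $\tilde O(C^\alpha d)$ must therefore satisfy $\alpha(2r-1)+1\ge4r-6$, that is,

$$\alpha\ge2-\frac5{2r-1}.$$

Theorem 2 achieves $\alpha=2$. In particular, the linear dependence on coverage that independent factors allow is impossible for $r\ge4$.

## Related Work

Count thresholds for SPI were developed for flat models by Laroche, Trichelair, and Tachet des Combes (2019) and for factored models by Simão and Spaan (2019). Engelen, Pérez, and Suilen (2025) pool counts across pairs that share parameters. Uehara and Sun (2022) give offline guarantees under factor-wise coverage, again for independent factors. Lu et al. (2024) allow correlated factors under a generative model, but treat the correlation as a bias that remains in the guarantee. Wan et al. (2024) study online learning with unobserved exogenous noise that acts through a known function. In our model the effect of each mode is unknown.

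The number $2r-1$ is familiar from the identification of mixtures from grouped observations (Rabani, Schulman, and Swamy 2014; Vandermeulen and Scott 2019). Theorem 3 carries the classical obstruction over to SPI.

The closest work is that of Kwon et al. (2023; 2024). They use statistics of order $2r-1$ in MDPs whose latent context is fixed during an episode, including for off-policy evaluation. Their bounds, like the moment bounds of Chen and Moitra (2019) and our Lemma 1, lose factors that grow with the number of coordinates. Doss et al. (2023) obtain dimension-free moment comparisons for Gaussian location mixtures with bounded means. To our knowledge, Theorem 1 is the first dimension-free bound for arbitrary mixtures of product distributions and arbitrary overlaps.

The proof borrows several tools. The covering condition is a higher-order version of the one in Shearer's inequality (Chung et al. 1986). The expansion in Lemma 2 is a form of the Hoeffding decomposition, and (5) is a standard decoupling identity (de la Peña and Giné 1999). Controlling the high moments of a finitely supported measure by its low moments is also central to Wu and Yang (2020).

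## Conclusions and Future Work

Count-based safe generalization survives a hidden cause with $r$ values that is redrawn at every step. The required group size is exactly $2r-1$. For fixed $r$, coverage, accuracy and discount, the batch size remains linear in the number of parameters, up to logarithms.

Our upper and lower bounds do not match exactly. For $r\ge3$, the exponent of $C$ lies between $2-5/(2r-1)$ and 2. For $d=O(n)$, the exponent of $n$ in the threshold lies between $2r-5$ and $2r$. The constant $c_k$ is far too large for practical use, and we do not know its true growth. We also make no claim that the likelihood maximization or the planning step can be done efficiently. Causes that persist over time, and so make the environment partially observable, are a natural next case.
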